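# Beyond Affine Maximizers in Adword Auctions: Price Systems, and a Characterization for Three Bidders and Three Slots with Finite Continuous Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic, dominant strategy incentive compatible mechanisms that assign $m$ advertising slots to $n\ge m$ bidders with slot dependent values. Iyengar and Kumar showed, with two bidders and two slots, that such a mechanism need not be an affine maximizer. We ask what else it can be. First, for all $n\ge 2$ we construct a class of *Walrasian* mechanisms, in which each bidder faces her own distortion of a market clearing price vector. Any sufficiently small Lipschitz distortion of the whole vector is allowed. Next, we prove a converse for three bidders and three slots: every incentive compatible mechanism with finite, continuous prices is, up to ties, Walrasian or an affine maximizer. No independence, non-bossiness or symmetry condition is imposed. Finally, we show that the two classes are no longer exhaustive with four bidders and four slots.

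## 1 Introduction

A search engine that sells the advertising slots on a result page has to match advertisers to slots. When an advertiser's value for a click depends on the slot, her private information is a vector. The standard truthful mechanisms for such types are the affine maximizers, which maximize a weighted sum of the values plus a constant for each outcome. A designer who searches only among them should know what is being left out.

Iyengar and Kumar (2006, Theorem 1) proved that something is left out. Their example has two bidders and two slots, and so only two outcomes, a case to which the theorem of Roberts (1979) does not apply even for unrestricted values. In this paper we strengthen their existence theorem to a general construction and, for three bidders and three slots, to a characterization. Call an incentive compatible mechanism *regular* if the prices offered to each bidder are finite and continuous in the other bids. Our contributions are the following.

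(a) For all $n\ge2$ and $m\le n$ we define *price systems* and show that each one yields a regular, individually rational mechanism, which we call Walrasian. A bidder's price for one slot may depend on the market prices of all the slots. The class contains mechanisms that lose arbitrarily little surplus, yet agree with no affine maximizer on any open ball of bids where the allocation is not constant. See Theorem 1 in §3.

(b) For $n=m=3$ we determine all regular mechanisms, up to ties. Each is either Walrasian or an affine maximizer whose constants favor one parity class of permutations. This is our main result. See Theorem 2 in §4.

(c) For $n=m=4$ we exhibit a regular mechanism that is neither Walrasian nor an affine maximizer. See §5.

We do not characterize mechanisms with infinite or discontinuous prices, or mechanisms with more than three bidders.

Earlier work is reviewed in §1.1 and the model is set up in §2. The results are proved in §3–§5, and §6 lists open questions.

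### 1.1 Previous Literature

Roberts (1979) showed that on an unrestricted domain, every implementable rule with at least three outcomes in its range is an affine maximizer. Marchant and Mishra (2015) treat two outcomes. Lavi et al. (2003) extend Roberts' theorem to combinatorial auctions under independence of irrelevant alternatives. Iyengar and Kumar (2006) credit those authors with the corresponding question for matchings. Carbajal et al. (2013) and Nath and Sen (2015) give extensions under richness and non-bossiness conditions.

Dobzinski and Sundararajan (2008) and Christodoulou et al. (2008) obtain characterizations for two players. The latter paper derives linearity from Cauchy's equation, as we do in Lemma 9. Kovács and Vidali (2015) handle $n$ additive players and two items. They assume decisiveness and continuous payments, which correspond to our regularity, and in addition strong monotonicity. Conditions of that last kind prevent a bidder from changing the allocation of others while keeping her own. They would exclude the mechanism in Example 1. We know of no earlier characterization for the matching domain with three bidders that avoids such a condition and also avoids efficiency and fairness axioms.

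The closest construction is that of Demange and Gale (1985). They extend the result of Leonard (1983) by showing that the minimum equilibrium price mechanism is truthful without quasi-linearity. Applied to utilities $v_{ij}-\pi_{ij}(p_j)$ with $\pi_{ij}$ increasing, their theorem already gives non-affine mechanisms in larger markets, and we claim no novelty for these. Aggarwal et al. (2009) and Alaei et al. (2016) apply this theory to advertising, and the latter compute prices from the market with one bidder removed. Morimoto and Serizawa (2015) and Kazumura et al. (2026) characterize the minimum price mechanism by efficiency and by equal treatment. In all this work the cost of a slot depends only on that slot's market price. Our construction drops this separability, and Example 1 shows that the characterization would be false with separable distortions alone.

Our clearing condition is the one used for rent division with a secretive roommate (Asada et al., 2018; Frick et al., 2019; Arunachaleswaran et al., 2019). The fractional assignment in Lemma 3 also comes from that literature. There a single agent chooses freely. Here all bidders do, each at her own clearing point, and the issue is whether their choices are compatible.

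**Notation**

For a finite set $J$, let $V$ be $\mathbb R^J$ modulo constant vectors, with norm $\|x\|=\max_jx_j-\min_jx_j$. The set of largest coordinates of $x$ is $\operatorname{top}(x)$, and $e_j$ is the $j$-th unit vector. For a profile $v\in V^n$, $v_{-i}$ omits bidder $i$. The profile $e_{ij}$ equals $e_j$ for bidder $i$ and zero for the others.

## 2 Adword Auction Model

There are $n\ge2$ bidders and $m$ slots, with $1\le m\le n$. Click-through rates are positive and known to the auctioneer, so we absorb them into the values: $v_{ij}\ge0$ is the rate of bidder $i$ in slot $j$ times her value per click.

The set $J$ of *options* consists of the slots, each of capacity $q_j=1$. If $n>m$ it also contains a null option, of value zero and capacity $n-m$. Put $d=|J|-1$ and $q(A)=\sum_{j\in A}q_j$. A *matching* $\sigma$ gives each bidder an option and fills every option to capacity.

By Lemma 1 of Iyengar and Kumar (2006), a deterministic mechanism is incentive compatible (IC) exactly when each bidder $i$ faces prices $P_i(v_{-i})\in(\mathbb R\cup\{\infty\})^J$ and receives an option in her *demand set*
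$$D_i(v)=\operatorname{top}\big(v_i-P_i(v_{-i})\big).$$

**Definition 1.** *An IC mechanism is regular if all prices are finite and each $P_i$ is continuous as a map into $V$. Two regular mechanisms are equivalent if their prices agree in $V$.*

Finite prices mean that a bidder can obtain any slot by bidding enough for it. Equivalent mechanisms choose the same matching whenever no bidder has a tie. We normalize each bidder's lowest price to zero. The mechanism is then individually rational (IR), payments are non-negative, and losers pay nothing.

An *affine maximizer* chooses a matching of largest *score*
$$\sum_i\lambda_iv_{i\sigma(i)}+\kappa_\sigma,\qquad \lambda_i>0,\quad\kappa_\sigma\in\mathbb R\cup\{-\infty\},\tag{1}$$
where some $\kappa_\sigma$ is finite. Iyengar and Kumar use the special case $\kappa_\sigma=\sum_ir_{i\sigma(i)}$. Letting some, but not all, weights vanish would add no regular mechanism. Indeed, at a generic profile a bidder of weight zero cannot take the slot of a bidder of positive weight.

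## 3 Walrasian mechanisms

In this section we define prices for all profiles in $V^n$, and then restrict them to non-negative bids. When $n=m$, every point of $V^n$ is represented by such bids.

### 3.1 Price systems

We regard a point $z\in V^n$ as offering the price vector $z_k$ to bidder $k$.

**Definition 2.** *The point $z$ clears for $i$ at $v_{-i}$ if, for every non-empty proper subset $A$ of $J$,*
$$\#\{k\ne i:\operatorname{top}(v_k-z_k)\subseteq A\}\le q(A)-1.\tag{2}$$

By Hall's theorem, this says that whichever option $i$ takes, the others can all be given options that they demand at $z$.

A non-empty proper set $A\subset J$ is a *gap* of $\delta\in V^n$ if $\delta_{ka}>\delta_{kb}$ for all bidders $k$, all $a\in A$ and all $b\notin A$.

**Definition 3.** *A set $Z\subseteq V^n$ is a price system if*

(i) *the difference of any two distinct points of $Z$ has a gap, and*

(ii) *for each $i$ there is a continuous map $z^i:V^{n-1}\to Z$ such that $z^i(v_{-i})$ clears for $i$ at $v_{-i}$.*

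*A Walrasian mechanism for $Z$ offers bidder $i$ the $i$-th component of $z^i(v_{-i})$ and gives every bidder an option in her demand set.*

Different bidders generally use different points of $Z$. The next two lemmas show that their demands can nevertheless be met together.

**Lemma 1.** *Suppose that $z$ clears for $i$ at $v_{-i}$, that $z'$ clears for $k$ at $v_{-k}$, and that $A$ is a gap of $z'-z$. Then $i\ne k$, $\operatorname{top}(v_i-z_i)\subseteq A$ and $\operatorname{top}(v_k-z'_k)\subseteq J\setminus A$.*

**Proof:** Every bidder $l$ satisfies $\operatorname{top}(v_l-z_l)\subseteq A$ or $\operatorname{top}(v_l-z'_l)\subseteq J\setminus A$. Otherwise she demands some $b\notin A$ at $z$ and some $a\in A$ at $z'$. This gives $(z'-z)_{lb}\ge(z'-z)_{la}$, although $A$ is a gap.

By (2), at most $q(A)-1$ bidders other than $i$ satisfy the first inclusion. At most $n-q(A)-1$ bidders other than $k$ satisfy the second. These bounds add up to $n-2$. To account for all $n$ bidders, $i$ and $k$ must be distinct, with $i$ satisfying the first inclusion and $k$ the second. ∎

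**Lemma 2.** *Every price system $Z$ has a Walrasian mechanism, unique up to equivalence. Moreover, $Z$ is the set of profiles in $V^n$ at which every bidder demands every option.*

**Proof:** By Lemma 1 the clearing points are unique. Fix $v$ and group the bidders according to the point $z^i(v_{-i})$. By Lemma 1, bidders in different groups have disjoint demand sets. It therefore suffices to check Hall's condition inside a group.

Let $S$ be a non-empty subset of a group, and let $A$ be the union of its demand sets. If $A=J$ then $|S|\le q(A)$ trivially. Otherwise (2), applied to any $i\in S$, gives $|S|-1\le q(A)-1$. So the required matching exists.

A profile $v\in Z$ clears for every $i$ at $v_{-i}$, so all options are demanded there. Conversely, if all bidders demand all options, they form a single group with some point $z\in Z$, and $v=z$. ∎

### 3.2 Distorted prices

**Lemma 3.** *Let $\psi_1,\dots,\psi_n:V\to V$ have Lipschitz constant $L<1/d$, and put $\Pi(p)=(p+\psi_k(p))_{k=1}^n$. Then $\Pi(V)$ is a price system.*

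**Proof:** If $x\ne0$, two consecutive entries in the sorted list of $x$ differ by at least $\|x\|/d$. Hence
$$\|y_k\|<\|x\|/d\ \text{ for all }k\quad\Longrightarrow\quad (x+y_k)_k\text{ has a gap}.\tag{3}$$
Taking $x=p'-p$ and $y_k=\psi_k(p')-\psi_k(p)$ proves (i).

For (ii), fix $i$ and let $u$ be a profile of the other bidders. Assign them fractionally so as to maximize surplus, with option $j$ receiving total mass $q_j-1/(d+1)$. Let $C(u)\in V$ be an optimal dual price vector. By complementary slackness, bidder $k$ is assigned only to options in $\operatorname{top}(u_k-C(u))$. Thus fewer than $q(A)$ bidders have this set inside $A$, and the point that offers $C(u)$ to everyone clears for $i$ at $u$.

Given another profile $u'$, the point that offers $C(u')+u_k-u'_k$ to each $k\neq i$ also clears at $u$. So (3) and Lemma 1 give
$$\|C(u')-C(u)\|\le d\max_k\|u'_k-u_k\|.$$
It follows that $p\mapsto C\big((v_k-\psi_k(p))_{k\ne i}\big)$ is a contraction with constant $dL$. Its fixed point $p$ depends continuously on $v_{-i}$, and $\Pi(p)$ clears for $i$. ∎

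The proof also gives an iteration that converges geometrically to the prices and solves one transportation problem per step. The choice $\psi=0$ gives the VCG mechanism.

**Example 1.** Let $n=m=3$, $\psi_1=\psi_2=0$ and $\psi_3(p)=\theta\,(p_2,p_3,p_1)$, where $0<\theta<1/2$. For small $x$ and $y$ consider
$$v_1=(1,1,0),\qquad v_2=(1,0,1+y),\qquad v_3=(1,1+x,0).$$
The point $\Pi(0,0,y)$ clears for bidder 3, who therefore faces the prices $(0,\theta y,y)$. At $x=y=0$ it also clears for bidder 1, so by continuity neither of them demands slot 3. Thus bidder 2 gets slot 3. Bidder 3 gets slot 2 if $x>\theta y$, and slot 1 if $x<\theta y$. The difference between the scores (1) of these two matchings does not involve $y$, so the mechanism is not an affine maximizer.

Nor does it come from a separable system $\{(\pi_{kj}(p_j))_{k,j}:\min_jp_j=0\}$ with increasing $\pi_{kj}$. Such a system has two distinct points that differ, for every bidder, only in slot 1. Our $\Pi(V)$ has no such pair, and by Lemma 2 the mechanism determines its system. ∎

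The following theorem collects the results of this section.

**Theorem 1.** *Let $n\ge2$ and $1\le m\le n$.*

(a) *Every price system defines a regular, IC and IR mechanism.*

(b) *This applies to $\Pi(V)$ for any maps $\psi_k$ with Lipschitz constant less than $1/d$. If $n=m$ and $\psi_1=0$, different choices of $\psi_2,\dots,\psi_n$ give inequivalent mechanisms.*

(c) *For every $\varepsilon>0$ there is a Walrasian mechanism whose surplus is always within $\varepsilon$ of the maximum, and whose allocation rule agrees with no affine maximizer on any open ball of bids where that rule is not constant.*

**Proof:** Parts (a) and (b) follow from Lemmas 2 and 3. For (c), fix two options $a\ne b$ and distinct positive numbers $\omega_{kj}$. Put
$$\psi_k(p)_j=\eta\sin\big(\omega_{kj}(p_a-p_b)\big),$$
where $\eta>0$ is so small that Lemma 3 applies and $2n^2\eta\le\varepsilon$.

Let $\sigma$ be the matching chosen at $v$. Fix $i$, and let $\Pi(p)$ clear for $i$. There is a matching $\tau$ with $\tau(i)=\sigma(i)$ that gives every bidder an option she demands at $\Pi(p)$. It maximizes surplus for the values $v_k-\psi_k(p)$, so it loses at most $2n\eta$ for the values $v$.

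Now let $p^*$ be optimal dual prices for $v$. The loss of any matching is the sum of the bidders' non-negative utility shortfalls at $p^*$. The shortfall of $i$ is the same in $\sigma$ as in $\tau$, so it is at most $2n\eta$. Summing over $i$ bounds the loss of $\sigma$ by $\varepsilon$.

Next suppose that the allocation is not constant on an open ball and agrees there with an affine maximizer. If no bidder had a tie in the ball, the allocation would be locally constant. So at some $v$ in the ball, some bidder $i$ demands two options $j\neq j'$ at her clearing point $\Pi(p^0)$.

For $p$ near $p^0$, the point $\Pi(p)$ clears for $i$ at the profile $v(p)=v+\Pi(p)-\Pi(p^0)$, and $i$ still demands $j$ and $j'$. She can obtain either by an arbitrarily small change of bid. Hence two matchings $\sigma,\tau$ with $\sigma(i)=j$ and $\tau(i)=j'$ have the same finite score at $v(p)$.

Some fixed pair $\sigma,\tau$ must serve for a set of $p$ of positive measure. But its score difference is an affine function of $p$ plus a non-trivial combination of sines with distinct frequencies. Such a function is analytic and not identically zero, so its zero set has measure zero. This is a contradiction. ∎

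## 4 Three bidders and three slots

Let $n=m=3$ and consider any regular mechanism. A bid is determined by its class in $V$ and its smallest entry $\ell_i\ge0$. We hold $\ell_1,\ell_2,\ell_3$ fixed until §4.4. The prices are then continuous maps $P_i:V^2\to V$, and any value can be raised or lowered without limit.

The letters $h,i,k$ denote the three bidders in any order, and $a,b,c$ the three slots in any order. A bidder is *flat* if she demands all three slots. She *omits* the slots that she does not demand. Let $Z$ be the closed set of profiles at which all bidders are flat. The proof examines the mechanism near $Z$. One local pattern leads to a price system (§4.2), and any departure from it forces an affine maximizer everywhere (§4.3).

### 4.1 Demand graphs

We write $ia$ for the pair $(i,a)$. The *demand graph* $D(v)$ consists of the pairs $ia$ with $a\in D_i(v)$. It has two basic properties.

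(D1) $D(v')\subseteq D(v)$ for all $v'$ near $v$, by continuity. So a pair that is demanded along a sequence of profiles is demanded at its limit.

(D2) Every pair $ia\in D(v)$ lies in a matching contained in $D(v)$. To see this, raise $v_{ia}$ slightly and use (D1).

By (D2), the graph is one of the following.

- A single matching.
- A *swap* $S(kc)$, in which $k$ demands only $c$ and the other two demand exactly $a$ and $b$.
- The complete graph with at most three pairwise disjoint pairs removed. We list the removed pairs in brackets, as in $[ia]$, $[ia,kb]$ and $[ia,kb,hc]$.

The graph $[ia,kb,hc]$ is a *hexagon*, the union of two matchings of the same parity. Two further facts can be read from the list.

(D3) If $i$ is flat and $h$ omits $c$, then lowering $v_{ic}$ slightly gives $S(kc)$.

(D4) If $k$ omits $c$ and another bidder demands only $a$, then $k$ demands only $b$ and the third bidder demands only $c$.

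**Lemma 4.** *Suppose that $k$ demands exactly $a$ and $b$ at $v$. Then the demand graph does not change as $v_{kc}$ varies below the value at which $k$ becomes flat. At that value the graph contains $D(v)$.*

**Proof:** The prices of $k$ do not move, so she demands exactly $a$ and $b$ throughout. By (D1) it suffices to show that no pair disappears under a small change of $v_{kc}$. For a swap or a hexagon this is clear, since their only proper subgraphs in the list are matchings. For the other graphs it suffices to show that a flat bidder $h$ stays flat.

All profiles below are so close to $v$ that $k$ omits $c$. Let $w,w'$ be bids near $v_k$ that differ only in slot $c$. Bidder $k$ has the same demand set with either. For $u$ near $v_i$ put $p=P_h(u,w)$ and $p'=P_h(u,w')$. We show that $p=p'$.

Suppose that $p_a-p_b\ne p'_a-p'_b$, and let $h$ bid $\frac12(p+p')-\|p-p'\|e_c$. She demands only $a$ against one of $p,p'$, and only $b$ against the other. By (D4) the demand of $k$ differs between $w$ and $w'$, which is impossible. So $p'=p+\delta e_c$. If $\delta\neq0$, we may assume that $\delta>0$.

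Let $h$ bid $p+\eta e_c$ with $0<\eta<\delta$. Against $w'$ she demands exactly $a$ and $b$, so the graph is $S(ic)$ and $k$ demands $a$ and $b$. Against $w$ she demands only $c$, while $k$ still demands $a$ and $b$. That graph is $S(hc)$, so $i$ demands $a$ and $b$.

Let $\eta\to0$. At the profile $(v_h,v_i,v_k)=(p,u,w)$, bidder $i$ demands $a$ and $b$, bidder $h$ is flat, and $k$ omits $c$. By the list, $i$ is flat as well.

The inequality $\delta>0$ persists on an open set of bids $u$. Writing $\phi(u)=P_h(u,w)$, we therefore have $P_i(\phi(u),w)=u$ on that set. Choose $u,u'$ in it with $u'-u$ a positive multiple of $e_a-e_b$.

At $(\phi(u),u',w)$ bidder $i$ demands only $a$, so (D4) gives $\operatorname{top}(\phi(u)-\phi(u'))=\{c\}$. At $(\phi(u'),u,w)$ she demands only $b$, so $\operatorname{top}(\phi(u')-\phi(u))=\{c\}$. These two conclusions contradict each other. ∎

**Lemma 5.** *If $D(v)=[kc]$, then $D(v-te_{ia})=[ia,kc]$ for all $t>0$.*

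**Proof:** By Lemma 4 we may take $t$ small. Put $u=v_i-te_a$. The graph at $(v_h,u,v_k)$ lies in $[ia,kc]$, and $i$ demands $b$ and $c$. The only alternatives to the claim are $[ia,kc,hb]$ and $S(ka)$. In these graphs $h$ omits exactly one slot, which is $b$ or $a$.

Raise her value for that slot until she is flat, and call the new bid $v'_h$. By Lemma 4, $i$ demands $b$ and $c$ at $(v'_h,u,v_k)$. She is therefore indifferent between them at $(v'_h,v_i,v_k)$. But there $h$ faces the prices $v_h$, so she demands only $a$ or only $b$. By (D4), $i$ demands only $c$, a contradiction. ∎

If $h$ is flat at $v$, Lemma 4 lets us raise the omitted values one after the other until all bidders are flat. Hence, for a suitable naming of the slots,
$$v=z-se_{ia}-te_{kb}\qquad\text{with }z\in Z\text{ and }s,t\ge0.\tag{4}$$

### 4.2 The Walrasian case

For $z\in Z$, let $\Phi_{hc}(z)$ be the graph at $z-te_{hc}$. By Lemma 4 it is the same for all $t>0$. Let $\Sigma(z)$ be the set of pairs $kc$ such that $z$ is a limit of profiles with graph $S(kc)$. The condition $kc\in\Sigma(z)$ is preserved under limits.

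**Lemma 6.** *The following hold at every $z\in Z$.*

(a) *$kc\in\Sigma$ if and only if $i$ is flat in $\Phi_{hc}$.*

(b) *If $kc\in\Sigma$ and $ic\notin\Sigma$, then $\Phi_{hc}=[hc,kj]$ for a slot $j\ne c$ with $hj\in\Sigma$.*

(c) *If $kc,ic\in\Sigma$, then $\Phi_{hc}=[hc]$ and $ha,hb\in\Sigma$.*

(d) *If $ka,ib\in\Sigma$ and $ha,hb\notin\Sigma$, then $\Sigma=\{ka,ib,hc\}$.*

**Proof:** (a) If $i$ is flat in $\Phi_{hc}$, apply (D3) at $z-te_{hc}$ and let $t\to0$.

Conversely, let $kc\in\Sigma$ and fix $t>0$. Subtracting $te_{hc}$ preserves the graph $S(kc)$, by Lemma 4. Passing to the limit, $i$ demands $a$ and $b$ at $z-te_{hc}$. Suppose that she omits $c$ there, and put $u=z+\delta e_{ic}$ for a small $\delta>0$. She then demands exactly $a$ and $b$ at $u-te_{hc}$.

At $u$ she demands only $c$. So $h$ omits $c$ at $u$, and hence also at $u-te_{hc}$. The graph at $u-te_{hc}$ is therefore $S(kc)$. By Lemma 4 the graph at $u$ is the same, although $i$ demands $c$ at $u$. This contradiction shows that $i$ is flat.

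(b) By (a), $i$ is flat in $\Phi_{hc}$ and $k$ is not. So $k$ omits some $j\ne c$, and (D3) gives $hj\in\Sigma$.

(c) By (a), $\Phi_{hc}=[hc]$. By Lemma 5, $z$ is a limit of profiles with graph $[hc,ka]$, so (D3) gives $ha\in\Sigma$. The same holds for $b$.

(d) By (c), $ia\in\Sigma$ would imply $hb\in\Sigma$, and $kb\in\Sigma$ would imply $ha\in\Sigma$. So $ia,kb\notin\Sigma$. Part (b), applied to slot $a$, now gives $hc\in\Sigma$. By (c) again, $ic\in\Sigma$ would imply $kb\in\Sigma$, and $kc\in\Sigma$ would imply $ia\in\Sigma$. ∎

**Lemma 7.** *If $\Sigma(z)$ contains all nine pairs for every $z\in Z$, then $Z$ is a price system and the $P_i$ are its prices.*

**Proof:** A point $z$ clears for $h$ exactly when each of $i,k$ demands at least two slots at $z$ and together they demand all three. Equivalently, $v_i=z_i-se_a$ and $v_k=z_k-te_b$ for some $s,t\ge0$ and $a\ne b$. Applying (4) with $v_h=P_h(v_i,v_k)$ shows that such a point exists in $Z$.

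For any such point, Lemmas 6(c) and 5 give
$$z_h=P_h(v_i,v_k),\qquad z_i=P_i(z_h,v_k),\qquad z_k=P_k(z_h,v_i).$$
Thus the clearing point is unique, is continuous in $v_{-h}$, and yields the prices $P_h$.

It remains to find a gap of $\delta=z'-z$ for distinct $z,z'\in Z$. Subtracting the middle entry of $\delta_l$, write
$$\delta_l=s'_le_{a'_l}-s_le_{a_l}\qquad\text{with }s_l,s'_l\ge0.$$
If $\delta_l$ has a unique largest entry, $a'_l$ is its position. Otherwise $s'_l=0$ and $a'_l$ is arbitrary. The same holds for $a_l$ and the smallest entry.

Suppose that we could choose $a_i\ne a_k$ and $a'_i\ne a'_k$. Then both $z$ and $z'$ would clear for $h$ at the bids $z_l-s_le_{a_l}=z'_l-s'_le_{a'_l}$, $l=i,k$, contrary to uniqueness. So any two bidders have a unique largest entry in the same slot, or a unique smallest entry in the same slot.

Two of the three pairs of bidders are of the same kind, and these two pairs share a bidder. Hence one slot is uniquely largest for all three bidders, or uniquely smallest for all three. Either case gives a gap. ∎

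### 4.3 The affine case

Call $z\in Z$ *rigid* if $\Sigma(z)$ is empty. Call it a *$\rho$-hinge* if $\Sigma(z)$ is a matching $\rho$.

No swap occurs near a rigid point. By (D3), every nearby profile with a flat bidder therefore lies in $Z$ and is rigid. By Lemma 6(b), if $\Sigma(z)$ is a non-empty subset of a matching $\rho$, then $z$ is a $\rho$-hinge. The same part shows that at a $\rho$-hinge,
$$\Phi_{ia}=\Phi_{kb}=[ia,kb]\qquad\text{whenever }\rho=\{ka,ib,hc\}.\tag{5}$$

**Lemma 8.** *Let $\rho=\{ka,ib,hc\}$.*

(a) *If $z\in Z$ and $\Phi_{ia}(z)=[ia,kb]$, then for all small $s>0$ there is a $\rho$-hinge $z-se_{ia}+f(s)e_{kb}$, where $f(s)\to0$ as $s\to0$.*

(b) *Parametrize the set $F$ of profiles at which $h$ is flat by $(v_i,v_k)$, and call the direction $e_{ia}$ upward. Every $\rho$-hinge has a box neighborhood in $F$ in which each vertical segment contains exactly one $\rho$-hinge. The points below that hinge have graph $[ia,kb]$, and those above it are rigid. The rigid points of the box form a connected set.*

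**Proof:** (a) Starting from $z-se_{ia}$, let $f(s)$ be the increase of $v_{kb}$ that makes $k$ flat, and let $w$ be the resulting profile. The function $f$ is continuous, with $f(0)=0$ and $f(s)>0$ for $s>0$. Take $s<1$ so small that $f(s)<f(1)$.

By Lemma 4, $h$ is flat at $w$, and the graph at $w-(1-s)e_{ia}$ is $[ia,kb]$. If $i$ omitted $a$ at $w$, Lemma 4 would make $k$ flat at the latter profile. So $w\in Z$ and $\Phi_{ia}(w)=\Phi_{kb}(w)=[ia,kb]$. Parts (a) and (d) of Lemma 6 give $\Sigma(w)=\rho$.

(b) Near the given hinge, the only swaps are those indexed by $\rho$. Consider a nearby point of $F$. If $i$ omits a slot, (D3) shows that this slot is $a$ and that $k$ is not flat. The symmetric statement holds for $k$. So the point has graph $[ia,kb]$, or is a $\rho$-hinge, or is rigid. The first and third conditions are open in $F$.

By (5) and Lemma 4, everything below a point of the first or second kind is of the first kind. Consequently the nearby points above a hinge are rigid. Choose a box around the given hinge so thin that its bottom face is of the first kind and its top face is rigid. Each vertical segment is connected, so it contains a hinge, and the remaining claims follow. The rigid points are connected through the top face. ∎

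Suppose from now on that $\Sigma(z)$ misses a pair for some $z\in Z$. Then a rigid point exists. This is trivial if $\Sigma(z)$ is empty. Otherwise Lemma 6(c) shows that no slot occurs three times in $\Sigma(z)$, so Lemma 6(b) applies to some slot. Lemma 8 then produces a hinge, and rigid points near it.

**Lemma 9.** *Near a rigid point, all demand graphs are unions of matchings of one fixed parity. There are $\lambda_i>0$ and finite $\kappa_\sigma$ such that $Z$ coincides locally with the four-dimensional affine space on which these three matchings have equal scores.*

**Proof:** Near the point, only matchings, hexagons and the complete graph occur. In the coordinates $(v_h-P_h(v_{-h}),v_{-h})$, a small product neighborhood with $Z$ removed is a punctured disc times a ball. This set is connected. By (D1), the parity of the matchings in $D(v)$ is locally constant on it, and hence constant.

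For each bidder, rename each slot by the matching of that parity which gives it to her. In the new names, all three bidders have the same demand set.

Fix $v_k=w$ and put $\phi(u)=P_h(u,w)$. All bidders are flat at $(\phi(u),u,w)$. Comparing the demands of $i$ and $h$ at $(\phi(u),u',w)$ gives
$$\operatorname{top}(u'-u)=\operatorname{top}(\phi(u)-\phi(u')).\tag{6}$$
Exchanging $u$ and $u'$ gives the same identity for the smallest coordinates. Two equal coordinates out of three are both largest or both smallest. So each difference of two coordinates of $\phi(u)$ depends only on the corresponding difference for $u$.

With $x=u_1-u_2$ and $y=u_2-u_3$, we obtain continuous functions satisfying $f_{12}(x)+f_{23}(y)=f_{13}(x+y)$ on a rectangle. This is Pexider's form of Cauchy's equation, so the three functions are affine with a common slope. By (6) the slope is negative.

Thus $P_h(u,w)=r(w)-\lambda(w)u$ with $\lambda(w)>0$. By symmetry, $P_h(u,w)=r'(u)-\mu(u)w$ with $\mu(u)>0$. Taking a difference in both variables gives
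$$(\lambda(w')-\lambda(w))(u'-u)=(\mu(u')-\mu(u))(w'-w).$$
Since $V$ is a plane, we can choose $u'-u$ and $w'-w$ linearly independent. Hence $\lambda$ and $\mu$ are constant. Locally $Z$ is therefore given by an equation $v_h+\lambda v_i+\mu v_k=r$ in $V$, which says that the three scores are equal. ∎

Let $\mathcal C$ be a connected component of the set of rigid points. The parity and the affine space in Lemma 9 are locally constant, so $\mathcal C$ is an open subset of a single such space $\Lambda$.

By renumbering slots we may assume that the parity is even. By rescaling the values and translating $v_1$, with the same changes made to the prices, we may assume that $\lambda_i=1$ and that $\kappa_\sigma=0$ for even $\sigma$.

For odd $\rho$ and $v\in\Lambda$, let $g_\rho(v)$ be the surplus of $\rho$ minus the common surplus of the even matchings. Each parity class covers every pair once, so $\sum_\rho g_\rho=0$.

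**Lemma 10.** *There are constants $K_\rho\in\mathbb R\cup\{\infty\}$ such that*
$$\mathcal C=\{v\in\Lambda: g_\rho(v)<K_\rho\text{ for all odd }\rho\}.\tag{7}$$
*Every point of $\overline{\mathcal C}$ with $g_\rho=K_\rho$ is a limit of $\rho$-hinges.*

**Proof:** By Lemma 9 and (D1), at every point of $\overline{\mathcal C}$,
$$\Phi_{ia}\supseteq[ia,kb,hc]\qquad\text{whenever }\{ia,kb,hc\}\text{ is even},\tag{8}$$
with equality on $\mathcal C$. Comparison with (5) shows that $\rho$ is odd for every $\rho$-hinge in $\overline{\mathcal C}$.

*Step 1: near a $\rho$-hinge $y\in\overline{\mathcal C}$, the set $\mathcal C$ is an open half-space of $\Lambda$ bounded by $g_\rho=g_\rho(y)$.*

Take the box of Lemma 8(b). Its rigid points form a connected set that meets $\mathcal C$, so they lie in $\mathcal C$. Its hinges therefore lie in $\Lambda$. They form a closed subset of the box.

Write $\rho=\{ka,ib,hc\}$, and apply Lemma 8(a) at any hinge inside the box. One even matching contains both $ia$ and $kb$. The other two, and $\rho$, contain neither. Since the new hinges lie in $\Lambda$, we get $f(s)=s$, and the move leaves $g_\rho$ unchanged.

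The six orderings of the bidders give six such directions $e_{kb}-e_{ia}$. They are three linearly independent vectors and their negatives. From each hinge we can move a short distance in each direction through hinges, and by closedness we can continue as long as we stay inside the box. So the hinges include a neighborhood of $y$ in the hyperplane $g_\rho=g_\rho(y)$ of $\Lambda$. Lemma 8(b) now gives the claim.

*Step 2: plane sections of $\mathcal C$.*

Fix an even matching $\sigma$ and a point $z\in\mathcal C$. For any ordering of the bidders, name the slots so that $\sigma=\{ia,kb,hc\}$, and put $\rho_h=\{ka,ib,hc\}$. Let $H=[ia,kb,hc]$. For $s\in\mathbb R^3$ define
$$z(s)=z+\sum_ls_le_{l\sigma(l)},\qquad\gamma_l=\sup\{s_l: s\in\mathbb R^3,\ D(z(s))=H\}.$$

The points $z(s)$ with $\sum_ls_l=0$ form the *$\sigma$-plane* through $z$. This plane lies in $\Lambda$, and on it $g_{\rho_l}=g_{\rho_l}(z)+s_l$. Let $\Delta$ be the part of the plane where $s_l<\gamma_l$ for all $l$. It is an open triangle, possibly unbounded. We show that $\mathcal C$ meets the plane exactly in $\Delta$.

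A point of $\mathcal C$ in the plane is a limit of points $z(s)$ with graph $H$, by (8). Since $\mathcal C$ is open in $\Lambda$, the point lies in $\Delta$.

Now let $y=z(s)$ be a point of the plane that lies in $\overline{\mathcal C}$. We claim that
$$ka\in\Sigma(y)\quad\Longrightarrow\quad s_h\ge\gamma_h.\tag{9}$$
Indeed, by Lemma 6(a) and (8), $\Phi_{ia}(y)$ is $[ia]$ or $[ia,kb]$. By Lemma 5 or Lemma 4, $h$ stays flat when $s_i$ and $s_k$ are lowered by any amounts. Take any $s'$ with $D(z(s'))=H$. By Lemma 4 we may lower $s'_i$ and $s'_k$ below $s_i$ and $s_k$ without changing the graph. Since $h$ omits $c$ there, $s'_h<s_h$. This proves (9).

Suppose that $y\notin\mathcal C$. Then $y$ is not rigid. It is not a $\sigma$-hinge either, because $\sigma$ is even. So $\Sigma(y)$ contains a pair outside $\sigma$. Every such pair is $ka$ for some ordering of the bidders, and (9) gives $y\notin\Delta$. Since $\Delta$ is connected and contains $z$, it follows that $\Delta\subseteq\mathcal C$.

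Finally, let $\gamma_h$ be finite and let $y$ be in the relative interior of the side $s_h=\gamma_h$. By (9), the only pairs outside $\sigma$ that can belong to $\Sigma(y)$ are $ka$ and $ib$. At least one does, say $ka$. Lemma 6(b) and (8) give $\Phi_{ia}(y)=[ia,kb]$ and $ib\in\Sigma(y)$. By Lemma 6(d), $y$ is a $\rho_h$-hinge.

*Step 3: all sections have the same bounds.*

For $z\in\mathcal C$, let $K_\rho(z)$ be the supremum of $g_\rho$ over the section of $\mathcal C$ by the $\sigma$-plane through $z$. This function is lower semicontinuous, because $\mathcal C$ is open.

If $K_\rho(z)$ is finite, Step 2 gives a $\rho$-hinge on the corresponding side. By Step 1, nearby parallel sections have a side at the same level of $g_\rho$. So $K_\rho(\cdot)$ is constant near any point where it is finite. By lower semicontinuity, each finite level set is then closed as well as open. Hence $K_\rho(\cdot)$ is a constant $K_\rho$. It equals $\sup_{\mathcal C}g_\rho$, so it does not depend on $\sigma$.

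Let $\Omega$ be the right side of (7). We have shown that $\mathcal C\subseteq\Omega$, and that a $\sigma$-plane that meets $\mathcal C$ meets $\mathcal C$ and $\Omega$ in the same set. The directions of the planes of two different even matchings are complementary in $\Lambda$. Thus each point of $\Omega$ can be reached from all nearby points by two short moves inside $\Omega$, one in each family of planes. So $\mathcal C$ is open and closed in the convex set $\Omega$, which proves (7). The last assertion follows from Step 2. ∎

**Lemma 11.** *The $P_i$ are the prices of the affine maximizer with unit weights, $\kappa_\sigma=0$ for even $\sigma$ and $\kappa_\rho=-K_\rho$ for odd $\rho$. Moreover, $\sum_\rho K_\rho>0$ and $Z=\overline{\mathcal C}$.*

**Proof:** Since $\mathcal C$ is non-empty and $\sum_\rho g_\rho=0$, we have $\sum_\rho K_\rho>0$. Call the affine maximizer $M$. It is regular, and its demand graph is the union of the matchings of largest score.

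An even and an odd matching share exactly one pair. So this graph is complete exactly when a whole parity class has the largest score. The odd class never does, because its scores have the smaller sum. Hence the profiles at which all bidders are flat for $M$ form the set $\overline{\mathcal C}$.

Let $h$ be flat for $M$ at $v$. It suffices to show that she is also flat for the given mechanism. This is clear if $v\in\overline{\mathcal C}$. Otherwise apply (4) to $M$, to get $v=z-se_{ia}-te_{kb}$ with $z\in\overline{\mathcal C}$.

In a graph with one or two pairs removed, each matching has a pair that lies in no other matching of the graph. So the three matchings
$$\rho=\{ka,ib,hc\},\qquad\{ha,ib,kc\},\qquad\{ka,hb,ic\}$$
have the largest score at $v$. They still do at $z$, since the omitted values are raised only until a tie occurs. The last two have the parity opposite to that of $\rho$.

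If $\rho$ is odd, then $g_\rho(z)=K_\rho$ and $z$ is a limit of $\rho$-hinges. By (5) and Lemma 4, $h$ is flat at $y-se_{ia}-te_{kb}$ for each of these hinges $y$. Hence she is flat at $v$.

If the other two matchings are odd, Lemma 10 shows that both are contained in $\Sigma(z)$. In particular $ha,ka\in\Sigma(z)$. Lemma 6(c) gives $\Phi_{ia}(z)=[ia]$, and by Lemma 5 and (D1), $h$ is flat at $v$. ∎

### 4.4 The characterization

Call an affine maximizer for $n=m=3$ *biased* if its constants $\kappa_\sigma$ are finite on one parity class and have a strictly larger sum on that class than on the other. Translating the values changes both sums equally, so the mechanism in Lemma 11 is biased in the original coordinates too.

**Theorem 2.** *Let $n=m=3$. Every deterministic IC mechanism with finite, continuous prices is equivalent to a mechanism of exactly one of the following kinds:*

(i) *the Walrasian mechanism of a price system, which is uniquely determined;*

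(ii) *a biased affine maximizer.*

*Conversely, all mechanisms of these two kinds are IC and have finite, continuous prices.*

**Proof:** Mechanisms of kind (i) are regular by Theorem 1. Those of kind (ii) are regular because every pair lies in a matching with a finite constant.

In both kinds, the set $Z$ determines the prices. For (i) this is Lemma 2. For (ii), the computation in Lemma 11 shows that $Z$ is a four-dimensional polyhedron. Its affine hull determines the favored parity, the weights and the constants on that class, up to a common scaling and shift of the scores. Its facets determine the other constants.

The two kinds never have the same $Z$. Distinct points of a price system differ in every bidder's component, whereas a four-dimensional polyhedron does not project injectively to the plane $V$.

Now take any regular mechanism. For each fixed $(\ell_1,\ell_2,\ell_3)$, Lemmas 7 and 11 show that its prices are of one of the two kinds. It remains to show that $Z$ does not depend on the $\ell_i$.

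Let $h$ be flat at $v$. If $k$ omits $c$, a small increase of $v_{kc}$ leaves $P_h$ unchanged, by Lemma 4. If $k$ demands $c$, any increase makes her demand only $c$. Then $h$ is no longer flat, so $P_h$ changes. Thus $Z$ can be read off from the function $P_h$ alone. That function does not depend on $\ell_h$. Since $h$ is arbitrary, the proof is complete. ∎

The affine maximizers of Iyengar and Kumar, with $\kappa_\sigma=\sum_ir_{i\sigma(i)}$, are of kind (i). Their price system consists of the points with $z_i=(p-r_i)/\lambda_i$ for $p\in V$.

The proof also covers three bidders and two slots, provided that values may be arbitrary real numbers. The null option then serves as the third slot.

## 5 Four bidders

With four bidders one can combine affine maximization inside groups with a non-linear comparison between groups. The idea is similar to the player-grouping mechanisms that Kovács and Vidali (2015) found for scheduling.

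**Example 2.** Let $n=m=4$. Form the teams $\{1,2\}$ and $\{3,4\}$, and the blocks of slots $B=\{1,2\}$ and $B'=\{3,4\}$. Let $X$ be the largest surplus of the first team on $B$ minus its largest surplus on $B'$. Define $Y$ in the same way for the second team. The first team receives $B$ if $X\ge Y^3$, and $B'$ otherwise. The second team receives the other block, and each team uses its block efficiently.

Bidder 1 chooses optimally at the prices
$$(Y^3-v_{22},\ Y^3-v_{21},\ -v_{24},\ -v_{23}).$$
The other bidders face analogous prices, with $X^{1/3}$ in place of $Y^3$ for the second team. So the mechanism is regular.

Take $v_1=(1+x,0,1,0)$, $v_3=(1+y,0,1,0)$ and $v_2=v_4=(0,1,0,1)$, with $x$ and $y$ small. Two matchings occur, and they are separated by the curve $x=y^3$. So the mechanism is not an affine maximizer.

Finally, take $v_1=v_2=0$ and $v_3=v_4=(1+t,1-t,1,1)$ with $|t|\le1$. At all these profiles every bidder demands every slot. They have the same component for bidder 1, so by Lemma 2 and Definition 3(i) the mechanism is not Walrasian. ∎

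## 6 Conclusion

Price systems give incentive compatible adword auctions for any number $n\geq 2$ of bidders and $m\le n$ of slots. Their feasibility rests on a counting argument that needs no separability of the price distortions. For three bidders and three slots, under finite and continuous prices, they account for every mechanism that is not an affine maximizer up to ties.

Two questions remain open. Example 2 uses only 8 of the 24 matchings, and we do not know whether the dichotomy returns for $n=m\ge4$ when every matching is chosen on an open set of bids. We also do not know which further three-bidder mechanisms appear when prices may jump.

## References

Aggarwal, G., Muthukrishnan, S., Pál, D., and Pál, M. (2009). General auction mechanism for search advertising. In *Proceedings of the International World Wide Web Conference*.

Alaei, S., Jain, K., and Malekian, A. (2016). Competitive equilibria in two-sided matching markets with general utility functions. *Operations Research*, 64(3).

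Arunachaleswaran, E. R., Barman, S., and Rathi, N. (2019). Fair division with a secretive agent. In *Proceedings of AAAI*. arXiv:1811.10859.

Asada, M., Frick, F., Pisharody, V., Polevy, M., Stoner, D., Tsang, L. H., and Wellner, Z. (2018). Fair division and generalizations of Sperner- and KKM-type results. *SIAM Journal on Discrete Mathematics*, 32(1).

Carbajal, J. C., McLennan, A., and Tourky, R. (2013). Truthful implementation and preference aggregation in restricted domains. *Journal of Economic Theory*, 148(3).

Christodoulou, G., Koutsoupias, E., and Vidali, A. (2008). A characterization of 2-player mechanisms for scheduling. In *Proceedings of the European Symposium on Algorithms*. arXiv:0807.3427.

Demange, G. and Gale, D. (1985). The strategy structure of two-sided matching markets. *Econometrica*, 53(4).

Dobzinski, S. and Sundararajan, M. (2008). On characterizations of truthful mechanisms for combinatorial auctions and scheduling. In *Proceedings of the ACM Conference on Electronic Commerce*.

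Frick, F., Houston-Edwards, K., and Meunier, F. (2019). Achieving rental harmony with a secretive roommate. *American Mathematical Monthly*, 126(1). arXiv:1702.07325.

Iyengar, G. and Kumar, A. (2006). Characterizing optimal adword auctions. CORC Report TR-2006-04, Columbia University.

Kazumura, T., Mishra, D., and Serizawa, S. (2026). Equity in auction design with unit-demand agents and non-quasilinear preferences. arXiv:2602.16211.

Kovács, A. and Vidali, A. (2015). A characterization of n-player strongly monotone scheduling mechanisms. In *Proceedings of IJCAI*.

Lavi, R., Mu'alem, A., and Nisan, N. (2003). Towards a characterization of truthful combinatorial auctions. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Leonard, H. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3).

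Marchant, T. and Mishra, D. (2015). Mechanism design with two alternatives in quasi-linear environments. *Social Choice and Welfare*, 44.

Morimoto, S. and Serizawa, S. (2015). Strategy-proofness and efficiency with non-quasi-linear preferences: A characterization of minimum price Walrasian rule. *Theoretical Economics*, 10:445–487.

Nath, S. and Sen, A. (2015). Affine maximizers in domains with selfish valuations. *ACM Transactions on Economics and Computation*, 3(4).

Roberts, K. (1979). The characterization of implementable choice rules. In Laffont, J.-J., editor, *Aggregation and Revelation of Preferences*. North-Holland.
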